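# Without a Designed Curriculum, GF(2) Reconstruction Has at Most Square-Root Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A reasoning problem is deep when most of its steps must wait for earlier ones. The GF(2) reconstruction benchmark of Koplow, Galanti and Poggio obtains this property by design: each of its $n$ hidden terms has its own sampler, whose rows are masked by the preceding terms. We ask how much depth remains when nobody arranges the data this way. We keep the circuit and the filter-and-decrypt step, vary the distribution of the address bits, and count the rounds that reconstruction takes. A single sampler with independent or exchangeable bits yields depth $\tilde O(\sqrt n)$, whatever its parameters. Independent bits that follow a Zipf law with a modified tail attain this bound. Linear depth requires $\tilde\Omega(n)$ independent-bit samplers, so the benchmark's design is essentially necessary. If the size of the dataset is perturbed by one percent, the largest expected depth available from $T$ samplers falls to $\tilde\Theta(T)$.

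## 1 Introduction

Whether a failure at large reasoning depth matters depends on how often problems force a solver to go deep. A problem with many parts may still be shallow, because the parts can often be solved side by side.

Koplow, Galanti and Poggio (2026) construct a task in which they cannot be. A solver recovers the $n$ terms of a polynomial over GF(2) by repeatedly filtering the dataset for rows that its known terms decrypt. The terms come out in a fixed order because the dataset is assembled from $n$ samplers, one per step.

Filtering makes sense for any dataset, and an order might arise without being planted. There are three natural candidates for its origin:

(a) **Frequency:** Common terms are recovered first, and they unmask rarer ones.

(b) **Mixing:** Different sources emphasize different terms, so progress on one source unlocks another.

(c) **Scarcity:** With barely enough data, each recovered term releases only a few new rows.

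We show that these mechanisms can create polynomial depth, but that they cannot create linear depth without almost as many sources as terms. Below, tildes hide polylogarithmic factors, for polynomially many rows and at most polylogarithmically many rows needed per step.

**Contributions.**

1. We prove that one sampler with independent or exchangeable address bits has depth $\tilde O(\sqrt n)$, and we give an independent-bit sampler that attains this.
2. We prove that $T$ independent-bit samplers have depth $\tilde O(n^{2/3}T^{1/3})$ and can have depth $\tilde\Omega(\sqrt{nT})$. In particular, linear depth needs $T=\tilde\Omega(n)$.
3. We show that depth beyond $\tilde O(T)$ requires a finely tuned dataset size.

All results are unconditional.

## 2 Related Work

**Depth in reasoning tasks.** The Diligent Learner framework (Shalev-Shwartz and Shashua, 2025) relates the efficiency of search to the success probability of a step. Koplow et al. measure this probability along a planted path. Liu et al. (2025) argue from worst-case complexity that many tasks are inherently serial, while noting that typical instances may not be. Machta et al. (2011) find ensembles of random Boolean circuits that can be evaluated quickly in parallel.

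We study an extremal version of this question: how deep can a distribution in a given class possibly be?

**Peeling on random hypergraphs.** When one row suffices per term, filtering and decrypting is the peeling decoder of LT codes (Luby, 2002). Guided by a random-walk heuristic, Luby designs an exchangeable distribution that keeps about $\sqrt n\log n$ symbols ready to decode. This is the closest precedent for our square-root scale. Darling and Norris (2005) determine how many vertices this process reaches in exchangeable Poisson hypergraphs. For the related $k$-core process, Jiang, Mitzenmacher and Thaler (2014) study round counts away from the threshold. Gao and Molloy (2015) obtain $\Theta(n^{\delta/2}\log n)$ rounds at distance $n^{-\delta}$ above it, for $0<\delta<1/2$. Sason and Wiechman (2009) bound decoding iterations from below by the inverse gap to capacity.

Our upper bounds hold uniformly over all parameters. They allow $n$ different frequencies, parameters that depend on $n$, and exactly critical sizes. We know of no earlier bound on peeling rounds with this uniformity.

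**Universal bounds and perturbation arguments.** Addario-Berry and Donderwinkel (2024) prove an $O(\sqrt n)$ height bound for random trees, uniformly over offspring distributions apart from the effect of single-child vertices. Our process has many types, and its vertices cooperate to release new ones, so that result does not apply.

We borrow three ideas: the threshold representation of epidemics (Sellke, 1983), averaging over a small perturbation (Spielman and Teng, 2004), and the use of statistically invisible perturbations (Chatterjee, 2019).

## 3 Theory and Model

### 3.1 Problem formulation

**Targets and decryptable rows.** Following Koplow et al., the target is
$$f(a,v)=\bigoplus_{j=1}^n a_jM_j(v),$$
where the $M_j$ are hidden monomials in the payload $v$. The *address* of a row is $A=\{j:a_j=1\}$. Suppose the terms in $P\subseteq[n]$ are known. A row is *decryptable for* $j$ if $A\setminus P=\{j\}$. Cancelling the known terms from its label then reveals $M_j(v)$.

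**Depth of a dataset.** One benchmark step recovers a term from $K$ decryptable rows. We take all available steps at once. Set $P_0=\emptyset$ and
$$P_{r+1}=P_r\cup\{j\notin P_r:\text{ at least }K\text{ rows have }A\setminus P_r=\{j\}\}.$$
The *depth* is $D=\min\{r:P_{r+1}=P_r\}$, and the dataset is *solvable* if $P_D=[n]$. By induction, any solver built from these steps knows a subset of $P_r$ after $r$ rounds. Thus $D$ is the least number of rounds in which such a solver recovers everything it can.

Depth depends only on the addresses. With the benchmark's payloads, drawn independently of the addresses, the recovery bound of Koplow et al. shows that $K=O(\log n)$ makes all $n$ steps correct with high probability.

**Sampler classes.** A *sampler* is a distribution on addresses. It is a *product* sampler if its bits are independent, and *exchangeable* if it is invariant under permuting them. A *$T$-sampler dataset* contains $m_t\ge1$ rows from sampler $t$, with all rows independent. We write $q_{tj}$ for the frequency of bit $j$ in sampler $t$, and put
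$$m=\sum_t m_t,\qquad \ell=K+\ln(nm).$$

**The original benchmark.** Its dataset uses $n$ product samplers with $m_t=K$. The frequency $q_{tj}$ is $1/2$, $1$ or $0$ according as $j<t$, $j=t$ or $j>t$. It is always solvable, and its depth is linear for $K\ge2$. Indeed, a term $j\ge g+2$ can be recovered from $[g]$ with probability $2^{-K(j-g-1)}$. A round in which $\max P_r$ advances by $1+k$ accounts for $k$ such pairs $(g,j)$. Hence $\mathbb ED\ge n-n/(2^K-1)$.

### 3.2 Reconstruction as a threshold process

In the *Poisson version* of a dataset, sampler $t$ contributes an independent $\mathrm{Poisson}(m_t)$ number of rows. For $j\notin P$, the expected number of decryptable rows is
$$\lambda_j(P)=\sum_t\lambda_{tj}(P),\qquad \lambda_{tj}(P)=m_t\Pr\nolimits_t[A\setminus P=\{j\}].$$

**Lemma 3.1 (Independent thresholds).** *Let $\Gamma_1,\dots,\Gamma_n$ be the $K$-th arrival times of independent unit-rate Poisson processes. In the Poisson version, $(P_r)$ has the law of the recursion*
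$$P_{r+1}=P_r\cup\{j\notin P_r:\Gamma_j\le\lambda_j(P_r)\}.\tag{1}$$
*Any event is at most $(e\sqrt m)^T\le e^{T\ell}$ times as likely with fixed row counts as in the Poisson version.*

Proofs are deferred to the appendices. Throughout, $C$ denotes an absolute constant.

## 4 Results

### 4.1 Datasets of untuned size

**Theorem 4.1 (Depth is typically at most the number of samplers, up to logarithms).** *Let each of $T$ samplers be product or exchangeable. Draw $z$ uniformly from $[0,\sigma]$, where $0<\sigma\le1$, and let sampler $t$ contribute $\mathrm{Poisson}(e^zm_t)$ rows. Then $\mathbb ED\le CT\ell^2/\sigma$.*

A round that makes little progress certifies that a slightly smaller dataset would have stalled by that point. This can happen often only for a narrow range of sizes. For constant $\sigma$, the bound is tight up to logarithms for every $T\le n$ (App. C).

### 4.2 One sampler

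**Theorem 4.2 (Square-root limit).** *For every product or exchangeable sampler and every number of rows, $D\le C\sqrt{Kn}\,\ell^3$ with probability at least $1-1/n$.*

The $n$ thresholds cannot reliably detect a relative change in size smaller than $1/\sqrt{Kn}$. Even a perfectly tuned dataset therefore behaves as though it had been perturbed by that much.

### 4.3 Many samplers

The same perturbation gives nothing once $T\ge\sqrt n$, so we use a different argument.

**Theorem 4.3 (Linear depth needs nearly $n$ samplers).** *For every dataset of $T$ product samplers, $D\le Cn^{2/3}T^{1/3}\ell^{5/3}$ with probability at least $1-1/n$. Hence depth $\Omega(n)$ with constant probability requires $T=\Omega(n/\ell^5)$.*

Over a stretch in which no sampler changes much, reconstruction resembles breadth-first search in a random directed graph. Deleting an undetectably small fraction of the edges kills any long, thin search. Such stretches are therefore unlikely to survive in the original process.

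**Theorem 4.4 (Zipf frequencies attain the limit).** *Fix $K$. For all large $n$ and all $1\le T\le n$, there is a dataset of $T$ product samplers with at most $n(\log n)^{O(1)}$ rows that, with probability at least $1-1/n$, is solvable and has*
$$D\ge\sqrt{nT}\,/\,\lceil\ln n\rceil^{10}.$$

For $T=1$, the $k$-th most frequent bit has odds $1/(k+k_0+O(1))$ for the first $n/\mathrm{polylog}(n)$ ranks, with a suitable offset $k_0$. Under this law, recovered terms release new rows at almost exactly the replacement rate. The rarer terms are adjusted so that reconstruction finishes.

## 5 Discussion

Unequal frequencies alone can force about $\sqrt n$ sequential steps, but only at a tuned dataset size. A path through a constant fraction of the terms needs a curriculum nearly as elaborate as that of Koplow et al.

Our bounds match up to logarithms for one product sampler, for $T=\tilde\Theta(n)$, and for every $T$ at untuned sizes. For tuned datasets with intermediate $T$, we have not closed the gap between $\sqrt{nT}$ and $n^{2/3}T^{1/3}$.

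Two limits of scope remain. The lower bound concerns solvers built from the benchmark's step, and says nothing about other algorithms such as Gaussian elimination. Also, a shallow dataset can still require long cancellations within one step, so our results do not predict a language model's next-step accuracy.

## References

- L. Addario-Berry and S. Donderwinkel. Random trees have height $O(\sqrt n)$. *Annals of Probability*, 2024.
- S. Chatterjee. A general method for lower bounds on fluctuations of random variables. *Annals of Probability*, 2019.
- R. Darling and J. Norris. Structure of large random hypergraphs. *Annals of Applied Probability*, 2005.
- P. Gao and M. Molloy. The stripping process can be slow: part I. arXiv:1501.02695, 2015.
- J. Jiang, M. Mitzenmacher and J. Thaler. Parallel peeling algorithms. *SPAA*, 2014.
- D. Koplow, T. Galanti and T. Poggio. Tool use reduces depth-induced collapse in OOD reasoning. arXiv:2602.21061, 2026.
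- Y. Liu, K. Preechakul, K. Kuwaranancharoen and Y. Bai. The serial scaling hypothesis. arXiv:2507.12549, 2025.
- M. Luby. LT codes. *FOCS*, 2002.
- J. Machta, S. DeDeo, S. Mertens and C. Moore. Parallel complexity of random Boolean circuits. arXiv:1102.3310, 2011.
- I. Sason and G. Wiechman. Bounds on the number of iterations for turbo-like ensembles over the binary erasure channel. *IEEE Transactions on Information Theory*, 2009.
- T. Sellke. On the asymptotic distribution of the size of a stochastic epidemic. *Journal of Applied Probability*, 1983.
- S. Shalev-Shwartz and A. Shashua. From reasoning to super-intelligence: a search-theoretic perspective. 2025.
- D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *Journal of the ACM*, 2004.

## A Deferred Lemma Statements and Proofs

Put $B=10\ell$. We use $e^\ell\ge enm$ and $T\le m$. Since $D\le n$, we may assume that $n$ exceeds an absolute constant.

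*Proof of Lemma 3.1.* In the Poisson version, the numbers of rows with different addresses are independent Poisson variables. Reveal the count of $A$ the first time that $|A\setminus P_r|=1$. Given the past, the unrecovered terms receive independent Poisson numbers of newly decryptable rows. The means are $\lambda_j(\emptyset)$ initially and $\lambda_j(P_r)-\lambda_j(P_{r-1})$ afterwards. Reading the $j$-th Poisson process at the times $\lambda_j(P_r)$ gives the same transition law, which proves (1).

The fixed-count dataset is the Poisson version conditioned on its $T$ row counts. Each takes the value $m_t$ with probability at least $1/(e\sqrt{m_t})$. ∎

**Lemma A.1 (Averaging over scale).** *Consider (1) on at most $n$ terms, with fixed thresholds $\Gamma_j\ge n^{-2}$ and*
$$\lambda_j(P)=\sum_{t=1}^T\theta_{tj}\Lambda_t(P).$$
*Assume $0\le\theta_{tj}\le e^{3\ell}$, and that each $\Lambda_t$ is a nondecreasing set function with values in $[0,e^\ell]$. Let $D(z)$ be the depth when every $\lambda_j$ is multiplied by $e^z$. Then $\int_0^1D(z)\,dz\le CT\ell^2$.*

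*Proof.* The process iterates the monotone map $F_z(P)=\{j:\Gamma_j\le e^z\lambda_j(P)\}$ from $\emptyset$. Its final set $P^*(z)$ is nondecreasing in $z$, and lies in every $P$ with $F_z(P)\subseteq P$. Define
$$\Psi(P)=\sum_t\big(B+1+\ln\Lambda_t(P)\big)_+\in[0,12T\ell].$$
Fix $z\in[0,1]$ and $\delta\in[n^{-2}/2,1]$. We claim that
$$\Psi(P_{r+1})-\Psi(P_r)\le\delta\quad\Longrightarrow\quad P^*(z-2\delta)\subseteq P_{r+1}.\tag{2}$$
Under the hypothesis, each $t$ satisfies $\Lambda_t(P_{r+1})\le e^{-B}$ or $\Lambda_t(P_{r+1})\le e^\delta\Lambda_t(P_r)$. For $j\notin P_{r+1}$ we have $e^z\lambda_j(P_r)<\Gamma_j$, so
$$e^{z-2\delta}\lambda_j(P_{r+1})\le e^{-\delta}\Gamma_j+Te^{1-7\ell}<\Gamma_j.$$
The last step uses $(1-e^{-\delta})\Gamma_j\ge n^{-4}/4$. Thus $F_{z-2\delta}(P_{r+1})\subseteq P_{r+1}$, proving (2).

Let $\delta_i=2^{-i}$ for $0\le i\le I=\lceil2\log_2n\rceil$. Let $r_i$ be the first round with $P_{r_i}\supseteq P^*(z-2\delta_i)$, and put $\psi(z)=\Psi(P^*(z))$. By (2),
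$$r_0\le1+12T\ell,\qquad r_i-r_{i-1}\le1+\frac{\psi(z)-\psi(z-4\delta_i)}{\delta_i}.$$
Since $\psi$ is nondecreasing with values in $[0,12T\ell]$, each fraction has integral at most $48T\ell$. Hence $\int_0^1r_I\,dz\le CT\ell^2$.

Finally, $D(z)=r_I$ unless $P^*(z-2\delta_I)\ne P^*(z)$. As $P^*$ changes at most $n$ times, these exceptional $z$ have measure at most $2n\delta_I\le2/n$. They contribute at most $2$ to the integral. ∎

*Proof of Theorem 4.1.* In each product sampler, lower every frequency to at most $1-e^{-3\ell}$. Under the natural coupling, this changes the dataset with probability at most $enm\,e^{-3\ell}\le n^{-2}$. The sampler then has the form required by Lemma A.1, with
$$\theta_{tj}=\frac{q_{tj}}{1-q_{tj}},\qquad\Lambda_t(P)=m_t\prod_{i\notin P}(1-q_{ti}).$$
For an exchangeable sampler, take $\theta_{tj}=1$. Let $\Lambda_t(P)$ be the common value of $\lambda_{tj}(P)$ over $j\notin P$, and set $\Lambda_t([n])=m_t$.

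We have $\Pr[\min_j\Gamma_j<n^{-2}]\le1/n$. The exceptional events therefore add at most $2$ to $\mathbb ED$, and Lemma A.1 gives the bound. ∎

*Proof of Theorem 4.2.* Lower the frequencies as above, and pass to the Poisson version. Multiplying $\lambda$ by $e^z$ is the same as replacing each $\Gamma_j$ by $e^{-z}\Gamma_j$. The relative entropy of the rescaled thresholds from the original ones is
$$nK(z-1+e^{-z})\le nKz^2/2.$$
By Pinsker's inequality, their total variation distance is at most $1/4$ for $0\le z\le\sigma:=1/(2\sqrt{nK})$. Average over these $z$, and apply Lemma A.1 and Markov's inequality. For an integer $D_0=O(\sqrt{nK}\,\ell^2)$, we obtain
$$\Pr[D\ge D_0]\le\frac14+\frac{C\ell^2}{\sigma D_0}\le\frac12.$$

After round $r\ge1$, condition on the parts of the Poisson processes read so far. The remaining terms form a process of the same kind, with
$$\Lambda'(U)=\Lambda(P_r\cup U)-\Lambda(P_{r-1}).$$
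Its thresholds are independent gamma variables with shapes between $1$ and $K$, so the same estimate applies. Hence $\Pr[D\ge kD_0]\le2^{-k}$. Take $k=\lceil4\ell\rceil$. By Lemma 3.1, the failure probability with fixed counts is at most $e^\ell2^{-4\ell}+n^{-2}\le1/n$. ∎

## B Linear Depth Needs Nearly One Sampler per Term

We work with (1). Put $c=10^{-5}$ and
$$\varepsilon=(T\ell^2/n)^{1/3},\qquad\eta=\frac{\varepsilon}{2B},\qquad V=\lfloor c/\varepsilon^2\rfloor,\qquad L=\lceil4\ell/\varepsilon\rceil.$$
Theorem 4.3 asserts that $D\le Cn\varepsilon\ell$, so we may assume $\varepsilon^2\le c$.

The hazard rate of $\Gamma_j$ is
$$h(x)=\frac{x^{K-1}/(K-1)!}{\sum_{i<K}x^i/i!}.$$
It is nondecreasing, is at most $1$, and satisfies $h(ux)\le u^{K-1}h(x)$ for $u\ge1$. In this section we measure progress by
$$W_t(P)=\sum_{i\notin P}q_{ti},\qquad\Psi(P)=\sum_t\big(B+1-W_t(P)\big)_+\in[0,11T\ell].$$
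Since $\lambda_{tj}(P)=m_tq_{tj}\prod_{i\notin P\cup\{j\}}(1-q_{ti})$, we have $\lambda_{tj}(P)\le m_te^{1-B}$ whenever $W_t(P)\ge B$.

**Calm sets.** Fix a round $r\ge1$. Write
$$P=P_{r-1},\qquad G_k=P_{r+k}\setminus P_{r+k-1},\qquad U_k=G_0\cup\dots\cup G_k,\qquad U_{-1}=\emptyset.$$
Call sampler $t$ *live* if $W_t(P)\le B+1$, and let $\lambda_j^\circ$ be the sum of $\lambda_{tj}$ over live samplers. For $i\notin P$ and $j\notin P_r$, define $w_{jj}=0$ and
$$w_{ij}=h(\lambda^\circ_j(P))\sum_{t\text{ live}}\lambda_{tj}(P)\,q_{ti}\qquad(i\ne j).$$
A set $U\subseteq[n]\setminus P$ is *calm* if:

1. $|U|\le V$;
2. $\Psi(P\cup U)-\Psi(P)\le\eta$;
3. $\sum_{i\in U}w_{ij}\le\varepsilon/2$ for every $j\notin P_r$.

Subsets of calm sets are calm. Condition 2 gives $\sum_{i\in U}q_{ti}\le\eta$ for live $t$, and $W_t(P\cup U)\ge B$ for all other $t$.

**Lemma B.1 (Long calm stretches rarely survive).** *Let $\mathcal A$ be the event that $U_L$ is calm, and $\mathcal E\subseteq\mathcal A$ the event that every $U_k$ is calm. Given $P_0,\dots,P_r$, the event $\mathcal A\setminus\mathcal E$ has probability at most $1/16$.*

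*Proof.* **Linearization.** Suppose $U_k$ is calm. Each unrecovered $j$ enters $G_{k+1}$ independently with probability $1-e^{-a_j}$. Here $a_j$ is the integral of $h$ from $\lambda_j(P\cup U_{k-1})$ to $\lambda_j(P\cup U_k)$.

Let $a_j^\circ$ be the same integral with $\lambda_j^\circ$ in place of $\lambda_j$. Then $|a_j-a_j^\circ|\le me^{1-B}$. For live $t$, the product formula shows that the increment of $\lambda_{tj}$ in this round lies between $1$ and $e^{2\eta}$ times $\lambda_{tj}(P)\sum_{i\in G_k}q_{ti}$. It also gives $\lambda^\circ_j(P\cup U_k)\le e^{2\eta}\lambda^\circ_j(P)$. With $b_j=\sum_{i\in G_k}w_{ij}$, the properties of $h$ yield
$$b_j\le a_j^\circ\le e^{2K\eta}b_j\le(1+\varepsilon)b_j.\tag{3}$$

**Comparison with two graphs.** Let $\mathcal G$ have independent $\mathrm{Poisson}(w_{ij})$ numbers of edges $i\to j$, and no edges into $G_0$. Obtain $\mathcal G'$ by deleting each edge independently with probability $\varepsilon$. Breadth-first searches from $G_0$ in these graphs follow the transition law above, with $b_j$ and $(1-\varepsilon)b_j$ respectively in place of $a_j$.

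In each process, reveal the trials one at a time. Stop when the reached set ceases to be calm or the process ends. The stopped record determines $\mathcal A$ and $\mathcal E$, and contains at most $V+1$ successes.

If $|b/a-1|\le2\varepsilon$, then
$$\mathrm{KL}\big(\mathrm{Ber}(1-e^{-a})\,\big\|\,\mathrm{Ber}(1-e^{-b})\big)\le(1-e^{-a})\Big(\frac ba-1-\ln\frac ba\Big)\le4\varepsilon^2(1-e^{-a}).$$
The first inequality is data processing: the middle expression is the relative entropy of exponential variables with rates $a$ and $b$, censored at $1$.

By (3) and the chain rule, the stopped process using $a^\circ$ has relative entropy at most $4\varepsilon^2(V+1)\le8c$ from either stopped search. Replacing $a^\circ$ by $a$ costs at most $n^2me^{1-B}$ in total variation. By Pinsker's inequality, the true stopped process is within $0.01$ of both searches.

**Deletion kills a thin search.** Condition on the layers $G_0,\dots,G_L$ of the search in $\mathcal G$, with $U_L$ calm. Edges into different vertices remain independent. For $j\in G_k$ with $k\ge1$, the conditioning forbids edges from $U_{k-2}$ and requires one from $G_{k-1}$.

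A $\mathrm{Poisson}(b)$ variable conditioned to be positive has mean at most $1+b$. Thus the expected number of edges of $\mathcal G'$ from $U_L$ into $j$ is at most
$$(1-\varepsilon)(1+\varepsilon/2)\le e^{-\varepsilon/2}.$$
Count paths backwards from their endpoints. The expected number of self-avoiding paths of length $L$ in $\mathcal G'$ inside $U_L$ is at most $Ve^{-\varepsilon L/2}\le0.01$.

If there is no such path, the search in $\mathcal G'$ cannot reach $G_L$, and so stays inside the calm set $U_{L-1}$. Therefore
$$\Pr[\mathcal A]\le\Pr\nolimits_{\mathcal G}[\mathcal A]+0.01\le\Pr\nolimits_{\mathcal G'}[\mathcal E]+0.02\le\Pr[\mathcal E]+0.03.\qquad∎$$

*Proof of Theorem 4.3.* Let $X=\sum_j\Gamma_j\mathbf 1[\Gamma_j>B]$. Since $\mathbb Ee^{3\Gamma_j/4}=4^K$,
$$\mathbb Ee^{X/2}\le(1+4^Ke^{-B/4})^n\le e.$$
Hence $X\le8T\ell$ except with probability $e^{-3T\ell}$.

Divide the rounds into consecutive windows of length $L+1$, and apply the definitions above at the first round of each. The sets $U_L$ of different windows are disjoint. Condition 1 fails for $U_L$ in at most $n/V$ windows, and condition 2 fails in at most $11T\ell/\eta$.

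Suppose condition 2 holds in a window but condition 3 fails at $j$, and charge the window to $j$. Then
$$\varepsilon/2<\sum_{i\in U_L}w_{ij}\le\eta\lambda_j(P),$$
so $B<\lambda_j(P)<\Gamma_j$. Unless $j$ is recovered in this window, $\lambda_j$ rises across it by at least $\sum_{i\in U_L}w_{ij}>\varepsilon/2$. So $j$ is charged at most $2\Gamma_j/\varepsilon$ times, and there are at most $2X/\varepsilon$ charges in total.

Since $n\varepsilon^2=T\ell^2/\varepsilon$, on the event $X\le8T\ell$ at most $C_1T\ell^2/\varepsilon$ windows have a non-calm $U_L$. Here $C_1\ge10$ is absolute.

Put $\nu=\lceil1/\varepsilon\rceil$ and $N=\lceil2C_1T\ell^2\rceil$. Suppose that $X\le8T\ell$ and
$$D\ge\nu N(L+1)+V.\tag{4}$$
Then $\mathcal E$ fails in each of the first $\nu N$ windows, because $|U_V|>V$. So $\mathcal A\setminus\mathcal E$ occurs in at least half of them. It therefore occurs in at least $N/2$ of the $N$ windows in some residue class modulo $\nu$.

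For a window starting at round $r$, this event is determined by round $r+V$: by then the process has ended or violated condition 1. Windows in one class start at least $\nu(L+1)\ge V$ rounds apart. Lemma B.1 and a union bound now show that (4) has probability at most
$$e^{-3T\ell}+\nu\,2^N16^{-N/2}\le2e^{-3T\ell}.$$
The right side of (4) is $O(T\ell^3/\varepsilon^2)=O(n\varepsilon\ell)$. By Lemma 3.1, the failure probability with fixed counts is at most $2e^{-2T\ell}\le1/n$. ∎

## C One Product Sampler Can Force Square-Root Depth

In this section, implied constants may depend on $K$. Let $\Gamma$ be a threshold and $F$ its distribution function. Put
$$s=\lceil\ln n\rceil,\qquad R=s^3,\qquad Y=s^5,\qquad\chi=\mathbb E\ln\Gamma.$$
Zipf's law will correspond to the measure $dy/y$. Its part below $y=1$ would need infinitely many rare terms, so we first replace that part.

**Lemma C.1 (Replacing the tail).** *There is a nonnegative measure $\omega$ on $[1,Y]$, equal to $dy/y$ above $R$, with total mass $O(\ln s)$ and $1\le\int y^{-1}d\omega\le s$, such that*
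$$E(u):=\int F(uy)\,d\omega(y)-\ln(uY)+\chi$$
*is nonnegative on $(0,s^2]$ and at most $2/n$ on $[1/(eR),1/R]$.*

*Proof.* Let $\kappa=6\ln s/F(1)$, and define
$$\mathcal L(\varphi)=\int_0^1\varphi(y)y^{K-1}dy-\kappa\varphi(1).$$
Let $\varphi_0,\dots,\varphi_{s-1}$ be the orthonormal Legendre polynomials on $[1,R]$. The standard Legendre polynomial of degree $i$ is bounded by $1$ on $[-1,1]$, and by $(|x|+\sqrt{x^2-1})^i$ outside. Hence $|\varphi_i|\le2\sqrt{s/R}$ on $[0,R]$ for large $s$. The polynomial $Q=\sum_i\mathcal L(\varphi_i)\varphi_i$ therefore satisfies $|Q|\le4(\kappa+1)s^2/R\le1$ there.

Define the signed measure
$$\mu=-y^{K-1}\mathbf 1_{(0,1)}\,dy+\kappa\,\delta_1+Q(y)\mathbf 1_{(1,R)}\,dy,$$
which annihilates every polynomial of degree below $s$. Set
$$\omega=y^{-1}\mathbf 1_{(0,Y)}\,dy+y^{-K}\mu.$$
This measure is nonnegative and has the stated support and masses. Since $\int_0^YF(uy)\,dy/y=\mathbb E(\ln(uY/\Gamma))_+$, we have
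$$E(u)=\mathbb E\Big(\ln\frac{\Gamma}{uY}\Big)_++\Delta(u),\qquad\Delta(u)=\int F(uy)\,y^{-K}d\mu(y).$$
Moreover, $\Delta(0)=0$ and $\Delta'(u)=u^{K-1}\hat\mu(u)/(K-1)!$, where $\hat\mu(u)=\int e^{-uy}d\mu(y)$.

*Upper bound.* For $u\le1/R$, Taylor's theorem and the vanishing moments give $|\hat\mu(u)|\le2R/s!\le1/n$. Thus $\Delta(u)\le1/n$. For $u\ge1/(eR)$ we have $uY\ge s^2/e$, so the other term of $E(u)$ is $e^{-\Omega(s^2)}\le1/n$.

*Lower bound.* We use Laguerre's form of Descartes' rule of signs: if a nonzero compactly supported signed measure changes sign at most $k$ times, its Laplace transform has at most $k$ real zeros, counted with multiplicity. (Multiply by $e^{uy_0}$ at a sign change $y_0$, differentiate, and use Rolle's theorem inductively.)

Our $\mu$ changes sign at most $s+1$ times, and $\hat\mu$ vanishes to order at least $s$ at $0$. Also $\hat\mu(1)\ge\kappa/e-1>0$, while $\hat\mu(u)<0$ for large $u$. So the one remaining zero lies in $(1,\infty)$. Hence $\hat\mu>0$ and $\Delta\ge0$ on $(0,1]$.

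For $1\le u\le s^2$, the bound $F(x)\le\min(1,x)$ gives
$$\Delta(u)\ge\kappa F(1)-(1+\ln u)-\ln R\ge0.\qquad∎$$

**Lemma C.2 (A slow block).** *Let $s^{20}\le b\le n$. There is a dataset from one product sampler on $b$ terms, with at most $bs^{O(1)}$ rows, such that with probability $1-e^{-\Omega(s^2)}$ it is solvable and at least two terms are unrecovered after $\lfloor\sqrt b/(5s^7)\rfloor$ rounds.*

*Proof.* By Lemma 3.1, it suffices to treat the Poisson version. Put $J=b/\int y^{-1}d\omega\in[b/s,b]$. Let $y_j$ be the $(j/b)$-quantile of the probability measure $(J/b)\,y^{-1}\omega$. Give bit $j$ odds $\theta_j=y_j/J\le s^6/b$, that is, frequency $\theta_j/(1+\theta_j)$.

With $m$ rows, we have $\lambda_j(P_r)=y_je^{x_r}$, where $x_{r+1}=\Phi(x_r)$ and
$$x_0=\ln\frac{m}{J\prod_j(1+\theta_j)},\qquad\Phi(x)=x_0+\sum_j\ln(1+\theta_j)\,\mathbf 1[\Gamma_j\le y_je^x].$$

Let $\delta=s^7/\sqrt b$. The function $y\mapsto yF(ye^x)$ is nondecreasing and at most $Y$ on $[1,Y]$. The quantile sum $\sum_j\theta_jF(y_je^x)$ is therefore within $Y/J$ of $\int F(ye^x)\,d\omega$. Replacing each $\theta_j$ by $\ln(1+\theta_j)$ costs at most $s^{12}/b$ in total. Both errors are $o(\delta)$.

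For each $x$, Hoeffding's inequality gives $|\Phi(x)-\mathbb E\Phi(x)|\le\delta/3$ except with probability $2e^{-2s^2/9}$. Apply this at the at most $n$ points where $\mathbb E\Phi-x_0$ is a multiple of $\delta/3$, and use monotonicity between them. With probability $1-e^{-\Omega(s^2)}$,
$$\big|\Phi(x)-x-E(e^x)-(x_0+\ln Y-\chi)\big|\le\delta\quad\text{for all }x.\tag{5}$$

Choose the integer $m$ so that $x_0+\ln Y-\chi\in[2\delta,3\delta]$. This is possible because $\delta J/Y\to\infty$. Since $\sum_j\theta_j=O(\ln s)$, we have $m\le bs^{O(1)}$.

By (5) and Lemma C.1, $\Phi(x)\ge x+\delta$ whenever $e^x\le s^2$. So $e^{x_r}$ eventually exceeds $s^2$. All thresholds are at most $s^2$ with probability $1-e^{-\Omega(s^2)}$, and every $y_j\ge1$. Hence the dataset is solvable.

On the interval $[-1-\ln R,-\ln R]$, we have $\Phi(x)\le x+5\delta$. The starting point $x_0=-5\ln s+O(1)$ lies to its left. By monotonicity, $x_r\le-\ln R$ for all $r\le1/(5\delta)$. One term adds less than $1$ to $x_r$, and the final value exceeds $2\ln s$. So at least two terms remain at these times. ∎

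*Proof of Theorem 4.4.* Split the terms into $T$ blocks whose sizes differ by at most one. Sampler $t$ sets every bit of earlier blocks to $1$ and every bit of later blocks to $0$. No term of block $t$ can be recovered until all earlier blocks are complete. From then on, block $t$ evolves as it would alone until at most one of its terms remains. Only at that point can a later sampler help.

If $\lfloor n/T\rfloor\ge s^{20}$, use Lemma C.2 within each block. By a union bound, with probability at least $1-1/n$ the dataset is solvable and
$$D\ge\frac{T\sqrt{\lfloor n/T\rfloor}}{5s^7}\ge\frac{\sqrt{nT}}{s^{10}}.$$

Otherwise, in a block of size $b$, use frequency $1/(b+1)$ and $bs^2$ rows. A given term is the only active bit of its block with probability at least $1/(eb)$ per row. By a Chernoff bound, every term has $K$ such rows except with probability $ne^{-\Omega(s^2)}$. The dataset is then solvable, and $D\ge T\ge\sqrt{nT}/s^{10}$. ∎

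This last construction works for every block size, and also with the Poisson row counts of Theorem 4.1. It shows that the dependence on $T$ in that theorem is tight.
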